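# Does depth revive the convex booster? Random classification noise defeats ReLU networks of every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that any positive rate of random label noise can bring a linear model, fitted with a convex loss, down to the accuracy of a fair coin. Mansour, Nock and Williamson traced this failure to the linear model and asked whether it recurs for other important triples (algorithm, loss, model). We show that it recurs for gradient flow, cross-entropy and deep ReLU networks.

For every depth and every large enough width, there are data that the architecture classifies perfectly, but on which *every stationary point* of the noisy risk is about as accurate as a coin. The failure survives quasi-polynomial widening at every depth if and only if the depth hierarchy of quasi-polynomial threshold circuits is infinite. With one hidden layer, it also occurs from a random initialisation and lasts for exponential time, on data that the same training learns in polynomial time without noise. In all cases, one more layer of two units restores the accuracy of the minimiser.

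## 1 Introduction

Long and Servedio [15] proved one of the best known negative results in supervised learning. Fix a convex potential and a noise rate, however small. There are data that a linear separator classifies perfectly, but on which the linear model minimising the noisy risk does no better than a fair coin. The blame long went to convexity. Mansour, Nock and Williamson [17] then kept the loss and the boosting scheme, replaced the linear model by trees, nearest neighbors or branching programs, and recovered Bayes' rule on the same data. They closed with a question: can such a breakdown be shown for other triples (algorithm, loss, model) that are central to ML?

The most central triple is gradient descent, cross-entropy and a deep network, and it looks safe. The loss is proper, networks are universal approximators, and both experiments [20] and theory [8, 12, 14] credit them with tolerance to noise.

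*Our first contribution* is that the breakdown occurs at every depth (Theorem 1). It holds for all potentials of [15] and all proper surrogates of [17], with unrestricted weights. It affects every network that fits the noisy labels about as well as the best constant does, so no choice of optimiser avoids it. Gradient flow started at a perfect classifier falls to the level of a coin and stays there.

*Our second contribution* determines whether a wider network escapes. Widening by a small polynomial factor does not (Theorem 2). If quasi-polynomial widening gave even a fixed advantage over the coin at some depth, then all constant-depth threshold circuits would collapse to a single depth, and the converse also holds (Theorem 3).

*Our third contribution* follows the whole triple from a random start (Theorem 4). Gradient flow on a network with one hidden layer learns to separate concentric spheres in polynomial time. With noise, it stays at the level of a coin for exponential time.

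As in [15, 17], training uses the whole distribution, so overfitting plays no role. Section 2 gives definitions and Section 3 the common mechanism. Sections 4, 5 and 6 present the three contributions. Section 7 gives a fix and concludes. The Appendix reviews earlier work and contains all proofs.

## 2 Definitions and setting

**Losses.** Labels are in $\{-1,1\}$. A *loss* is a pair of convex $C^1$ functions $\ell_1,\ell_{-1}$ on $\mathbb R$, each with infimum $0$. We require that $\ell_1$ is non-increasing, $\ell_{-1}$ is non-decreasing, and $\ell_1'(0)<0<\ell_{-1}'(0)$.

This includes the *symmetric* losses $\ell_y(z)=\phi(yz)$ given by the convex potentials of [15]. Up to additive constants, it also includes the surrogates of the strictly proper differentiable losses of [17], symmetric or not. Cross-entropy, or log-loss, is $\phi(z)=\ln(1+e^{-z})$.

**Data and noise.** A *dataset* is a distribution of examples $(x,y)$ in which $y$ is a function of $x$. The accuracy of a real-valued model is $\operatorname{acc}(h)=\Pr[yh(x)>0]$, and its clean risk is $\Phi_0(h)=\mathbb E\,\ell_y(h(x))$. Flipping labels independently with probability $\eta$ gives the noisy risk
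$$\Phi_\eta(h)=\mathbb E\,\psi_y(h(x)),\qquad \psi_y=(1-\eta)\ell_y+\eta\,\ell_{-y}.$$

We fix a loss and $\eta,\varepsilon\in(0,1/2)$ throughout, and constants may depend on them. We assume
$$\psi_1'(0)<0<\psi_{-1}'(0).\tag{1}$$
This says that the unconstrained minimiser has the right sign. It is automatic for symmetric losses.

**Networks.** Let $\sigma(z)=\max(z,0)$. The class $\mathcal N_d(L,m)$ consists of the fully connected ReLU networks on $\mathbb R^d$ with $L$ hidden layers of width $m$, an affine output, and arbitrary real weights and biases. We call $L$ the depth. We write the parameters as $\theta=(o,u)$, where $o=(a,b)$ holds the output weights and output bias, and $u$ holds the rest.

**Gradient flow.** A *gradient flow* of a risk $\Phi$ is a locally absolutely continuous path $\theta_t$ such that, for almost all $t$,
$$\dot o_t=-\nabla_o\Phi(\theta_t),\qquad \tfrac{d}{dt}\Phi(\theta_t)=-\|\dot\theta_t\|^2.\tag{2}$$
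The usual flow satisfies (2) under any convention for $\sigma'(0)$, since a pre-activation has zero derivative at almost every time at which it vanishes. So does the flow with some hidden layers frozen.

## 3 A model that cannot jump ends up constant

Without noise, the risk only asks for the right sign, because rescaling does the rest. With noise, it asks for one finite value on each class, and hence for a jump across the boundary. A steep slope can imitate a jump at nearby points. But it produces large values further away, which the flipped labels penalise. The next definition describes models that have no other way to jump.

**Definition 1.** Let $f:\mathcal X\to\{-1,1\}$. A class $\mathcal H$ of bounded functions on $\mathcal X$ is *$\delta$-flat for $f$* if there are a random pair $(x^+,x^-)$ with $f(x^\pm)=\pm1$ and a distribution $Q$ on $\mathcal X$ with the following property. Every $h\in\mathcal H$ admits an event $G$ of probability at least $1-\delta$ such that
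$$\mathbb E\big[1_G\cdot(h(x^+)-h(x^-))\big]\le\delta\,(1+\mathbb E_Q|h|).\tag{3}$$

**Lemma 1.** *There are $\delta,\tau\in(0,1)$, depending only on the loss, $\eta$ and $\varepsilon$, such that the following holds. If $\mathcal H$ is $\delta$-flat for $f$, then on some mixture of the laws of $x^+$, $x^-$ and $Q$, labelled by $f$, every $h\in\mathcal H$ with*
$$\Phi_\eta(h)\le\min_{z\in\mathbb R}\Phi_\eta(z)+\tau\tag{4}$$
*has $\operatorname{acc}(h)\le1/2+\varepsilon$.*

The proof is in Appendix II.1. It uses a slightly unbalanced pair together with a light background, as Daniely, Linial and Shalev-Shwartz [5] did for kernel methods under adversarial noise.

We keep these $\delta,\tau$ from now on, and call a model *trained* if it satisfies (4). This only asks the model to come within $\tau$ of the best constant, which we denote by $z^\circ$.

**Lemma 2.** *A network with $\nabla_o\Phi_\eta=0$ is trained. Along a gradient flow of $\Phi\in\{\Phi_0,\Phi_\eta\}$, for all $o^*$ and $T>0$,*
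$$\Phi(\theta_T)\le\frac{\|o_0-o^*\|^2}{2T}+\frac1T\int_0^T\Phi(o^*,u_t)\,dt.\tag{5}$$
*In particular, a gradient flow of $\Phi_\eta$ is trained at all times $t\ge\|o_0-(0,z^\circ)\|^2/(2\tau)$.*

The proof is in Appendix II.2.

## 4 Long and Servedio's breakdown occurs at every depth

**Theorem 1.** *Let $d\ge2$ and $m\ge2d$ satisfy*
$$dm\le\delta\,\big(\lfloor m/d\rfloor^d-1\big).\tag{6}$$
*For every $L\ge1$ there is a finite dataset in $\mathbb R^d$ with these two properties.*

*(a) The infimum of $\Phi_0$ over $\mathcal N_d(L,m)$ is $0$, and every network with small enough $\Phi_0$ has accuracy $1$.*

*(b) Every trained network in $\mathcal N_d(L,m)$ has accuracy at most $1/2+\varepsilon$.*

The proof is in Appendix II.3. Condition (6) does not involve the depth. In the plane it holds for all widths above a constant.

▷ *Effect on optimisers.* By Lemma 2, part (b) covers all global minima, local minima and other stationary points of the noisy risk. It also covers every gradient flow from some finite time on, whether or not the flow converges.

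▷ *Effect on fine-tuning.* Start from a network with small $\Phi_0$. On clean labels, gradient flow keeps accuracy $1$ forever. On noisy labels, it ends at accuracy at most $1/2+\varepsilon$.

▷ *Where the failure comes from.* A network can jump only where a hidden unit changes sign, and each such set is the decision boundary of a shallower network. We choose a network whose boundary has as many distinct flat pieces as the architecture allows. A folding argument in the style of [18, 22] shows that all the hidden units of any competitor, taken together, have far fewer. We never need to know the maximal number of pieces, and this is what makes the result uniform in the depth.

## 5 More width does not provide a fix

Theorem 1 does not bound the margin, and it gives the learner no spare width. Both points can be addressed at any fixed depth.

**Theorem 2.** *Fix $d\ge2$ and $L\ge1$. There are $c,C>0$ such that, for every $m\ge2d$, some finite dataset in $[0,1]^d$ has these two properties.*

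*(a) Some $g\in\mathcal N_d(L,m)$ with parameters in $[-m,m]$ has $yg(x)\ge m^{-C}$ on all examples.*

*(b) For every width $M\le c\,m^{dL/(dL-d+1)}$, all trained networks in $\mathcal N_d(L,M)$ have accuracy at most $1/2+\varepsilon$.*

The proof is in Appendix II.4. The exponent in (b) exceeds $1$ and tends to $L/(L-1)$ as $d$ grows. Whether the failure survives much larger widths turns out to be a question about circuits.

**Boolean inputs.** For $s\ge2$, let $\mathcal B_L(s)$ be the set of networks of depth $L$ on $\{0,1\}^n$, $n\le s$, with width at most $s$ and parameters in $[-s,s]$. A dataset is *$(L,s)$-separable* if some $g\in\mathcal B_L(s)$ has $yg(x)\ge1$ on its support. At fixed depth, this is an inverse-polynomial normalised margin. We write $\operatorname{qp}(s)$ for a function of the form $2^{(\log_2 2s)^{O(1)}}$.

**Definition 2.** Depth $L$ *resists noise* if there is $S(s)=\operatorname{qp}(s)$ such that, on every $(L,s)$-separable dataset, some trained network in $\mathcal B_L(S(s))$ has accuracy above $1/2+\varepsilon$.

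This is a very weak form of tolerance. It asks for a single network that is slightly better than a coin, and that network need not be easy to find.

A *threshold circuit* of size $s$ has at most $s$ inputs and at most $s$ gates $1[\sum_i w_ix_i\ge w_0]$, with integers $|w_i|\le s$. We say that the hierarchy *collapses to depth $D$* if, for each constant $D'$, every circuit of depth $D'$ and size $s$ has an equivalent circuit of depth $D$ and size $\operatorname{qp}(s)$.

**Theorem 3.** *Let $L\ge1$.*

*(a) If depth $L$ resists noise, the hierarchy collapses to depth $L+1$.*

*(b) If the hierarchy collapses to depth $L$, then depth $L$ resists noise.*

*Hence noise defeats every depth, even after quasi-polynomial widening, if and only if the hierarchy does not collapse.*

The proof is in Appendix II.5. Collapse to depth $2$ is false [10]. Collapse to a larger depth is not expected, but ruling it out is open. Part (b) shows that this assumption cannot be avoided. Vardi and Shamir [23] found a related barrier to depth separation for approximation.

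## 6 The breakdown occurs from a random start

In the previous sections, a perfect classifier exists, but we have not shown that training finds it on clean labels. With one hidden layer we can prove both sides for the same algorithm. Let
$$h(x)=b+\sum_{j=1}^M a_j\,\sigma(w_j\cdot x+c_j),\qquad V(h)=\sum_j|a_j|\,\|w_j\|.$$
Initialise $w_j\sim N(0,I_d)$ and $a_j\sim N(0,1/M)$ independently, and set all biases to $0$.

**Theorem 4.** *Take the log-loss. There is $C$ such that, for every $d\ge C$, some dataset has the following properties. It is a mixture of uniform distributions on at most $d$ concentric spheres in the unit ball of $\mathbb R^d$, and its examples satisfy $y\,(\|x\|-\sqrt{2/3})\ge1/(Cd^2)$.*

*For every width $M$ with $Cd^8\le M\le2^{d/3}$, with probability at least $1-\varepsilon$ over the initialisation:*

*(a) every gradient flow of $\Phi_0$ has accuracy at least $1-\varepsilon$ at all times $t\ge Cd^4$;*

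*(b) every gradient flow of $\Phi_\eta$ has accuracy at most $1/2+\varepsilon$ at all times $t\in[C,2^{d/3}]$.*

*Moreover, for any width and any $1$-Lipschitz activation in place of $\sigma$, every trained network with $V(h)\le2^{0.4d}$ has accuracy at most $1/2+\varepsilon$.*

The proof is in Appendix II.6. The last statement allows the features to move freely, so the failure does not rely on a kernel approximation of training.

## 7 Discussion and conclusion: on the missing layer

The cause of the failure is confirmed by how little it takes to remove it.

**Lemma 3.** *Suppose that some $g\in\mathcal N_d(L,m)$ has $yg(x)\ge\rho>0$ on all examples.*

*(a) After one hidden layer of two units is appended, $\Phi_\eta$ has a minimiser, and every minimiser has accuracy $1$.*

*(b) For a symmetric loss, accuracy tends to $1$ along every minimising sequence of $\Phi_\eta$ in $\{\alpha\tanh h:\alpha>0,\ h\in\mathcal N_d(L,m)\}$.*

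The proof is in Appendix II.7. Noise therefore costs one layer. The deeper architecture has bad datasets of its own once that layer is made as wide as the others.

This also explains why the trees of [17] escape. A tree that represents the labels can take any two values on the two classes, by relabelling its leaves. What matters is this closure property, which a very expressive architecture can lack. Part (b) supports the emphasis that [17] puts on parameterisation: its class defines exactly the same classifiers as $\mathcal N_d(L,m)$, yet tolerates noise.

Our results have three limits. They do not apply to losses corrected with the true noise rate [19], or to non-convex losses such as those of [9]. They do not cover the transient before (4) is reached. Finally, Lemma 3 concerns minimisers, and we do not know whether gradient descent from a random start always makes use of a spare layer.

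# Appendix

Auxiliary lemmas are labelled with letters.

## I What earlier work shows

**Convex losses.** The negative results of [5, 6, 15, 16, 17] concern models that are linear in their parameters. The closest in technique is [5].

**Networks under noise.** The guarantees of [14] assume clustered data. Those of [8] compare the network with the best halfspace under distributional assumptions. The consistency result of [12] fixes the distribution and lets the resources grow. None conflicts with our theorems.

**Failures of gradient descent.** In [2, 11], shallow regression networks are trapped in poor stationary points because of their initialisation. In Theorem 1 the failure is caused by noise and affects all stationary points.

**Depth separation.** The papers [4, 7, 21, 22] give functions that shallower networks cannot approximate, including the indicator of a ball [21]. We need two further properties: the failing architecture must itself classify the data perfectly, and training must leave it at the level of a coin. The Boolean gap behind Theorem 3, between majorities and approximate linear sums, is studied in [3].

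## II Proofs

### II.1 Proof of Lemma 1

Let $\lambda=\eta\min\{-\ell_1'(0),\ell_{-1}'(0)\}>0$. Convexity and non-negativity of the losses give $\psi_y(z)\ge\lambda|z|$.

By (1), we can choose $p\in\{1/2,(1+\varepsilon)/2\}$ so that $\bar\psi=p\psi_1+(1-p)\psi_{-1}$ has $\bar\psi'(0)\ne0$. Let $\bar z\ne0$ minimise $\bar\psi$, and put
$$\kappa=-p\,\psi_1'(\bar z)=(1-p)\,\psi_{-1}'(\bar z),\qquad A=\max_y\psi_y(\bar z).$$
Since $\psi_1'\le\psi_{-1}'$, we have $\kappa\ge0$. Define the Bregman divergences
$$B_y(z)=\psi_y(z)-\psi_y(\bar z)-\psi_y'(\bar z)(z-\bar z)\ge0.$$

We have $pB_1(0)+(1-p)B_{-1}(0)=\bar\psi(0)-\bar\psi(\bar z)>0$. Each $B_y(0)$ is a strictly positive combination of the corresponding divergences of $\ell_1$ and $\ell_{-1}$. Hence $\beta=\min_yB_y(0)$ is positive. By convexity, $B_y(z)\ge\beta$ whenever $z\bar z\le0$.

Let $\mu=\kappa\delta/\lambda$, which is below $1$ for small $\delta$. The dataset draws from $Q$ with probability $\mu$. Otherwise it draws a pair, and returns $x^+$ with probability $p$ and $x^-$ with probability $1-p$.

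Fix $h$ and its event $G$, and write $h^\pm=h(x^\pm)$. At any point, the excess loss of $h$ over the constant $\bar z$ is at least $\lambda|h(x)|-A$. On a pair, it is exactly
$$pB_1(h^+)+(1-p)B_{-1}(h^-)-\kappa(h^+-h^-).$$
Let $\omega$ be the probability that the example comes from a pair in $G$ and has $h(x)\bar z\le0$. Use the exact expression on $G$, the lower bound elsewhere, and (3):
$$\begin{aligned}\Phi_\eta(h)-\Phi_\eta(\bar z)&\ge\beta\omega-\kappa\delta(1+\mathbb E_Q|h|)-A\delta+\mu(\lambda\,\mathbb E_Q|h|-A)\\&=\beta\omega-(\kappa+A)\delta-A\mu.\end{aligned}$$
Under (4), the left side is at most $\tau$.

A correctly classified example comes from $Q$, or comes from a pair outside $G$, or is counted in $\omega$, or comes from a pair and has label $\operatorname{sign}\bar z$. Therefore
$$\operatorname{acc}(h)\le\mu+\delta+\frac{\tau+(\kappa+A)\delta+A\mu}{\beta}+\frac{1+\varepsilon}{2}.$$
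Take $\tau\le\beta\varepsilon/4$. Then take $\delta$ so small that the terms in $\delta$ and $\mu$ sum to at most $\varepsilon/4$. ∎

### II.2 Proof of Lemma 2

The risk is convex in $o$, and $o=(0,z^\circ)$ computes the best constant whatever $u$ is. This proves the first claim.

By (2) and convexity,
$$\tfrac{d}{dt}\tfrac12\|o_t-o^*\|^2=\nabla_o\Phi(\theta_t)\cdot(o^*-o_t)\le\Phi(o^*,u_t)-\Phi(\theta_t).$$
Integrating, and using that $\Phi(\theta_t)$ is non-increasing, gives (5). The last claim is the case $o^*=(0,z^\circ)$. ∎

### II.3 Proof of Theorem 1

A hyperplane $\Pi$ is a *wall* of $g$ if, near some point of $\Pi$, the function $g$ equals a non-constant affine function that vanishes on $\Pi$. We call such a point a *witness*. The witnesses of a wall form a relatively open subset of it. The *inner walls* of a network are the walls of its hidden pre-activations.

**Lemma A.** *A network is affine on every open ball that meets none of its inner walls.*

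*Proof.* We use induction on the layers. Suppose that the pre-activations of a layer are affine on the ball. If one took both signs there, its zero set would be a wall meeting the ball. So each ReLU of the layer acts as zero or as the identity on the ball, and the next layer is affine too. ∎

**Lemma B.** *Suppose that $g$ has at least $N\ge1$ walls, and that each network in $\mathcal H$ has at most $\delta N/d$ inner walls. Then $\mathcal H$ is $\delta$-flat for $\operatorname{sign}g$ on a finite set where $g\ne0$.*

*Proof.* Take distinct walls $\Pi_1,\dots,\Pi_N$, and choose witnesses $x_i\in\Pi_i$ one at a time. We require $x_i$ to avoid the other chosen walls, and the affine hull of every set of at most $d$ earlier points. Since $\Pi_i$ contains no earlier point, each forbidden set meets $\Pi_i$ in a proper affine subspace or not at all. So the choice is possible, and any $d+1$ chosen points are affinely independent.

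Let $U_i$ be the open ball of radius $2r$ around $x_i$. For small $r$, the function $g$ is affine on each $U_i$. By continuity of determinants, we may also assume that points taken from any $d+1$ distinct balls are affinely independent. A hyperplane then meets at most $d$ balls.

Let $\nu_i$ be the unit normal of $\Pi_i$ that points towards $g>0$. Draw $i$ uniformly and set
$$x^\pm=x_i\pm(\delta r/2)\,\nu_i.$$
Let $Q$ be uniform on the $2N$ points $x_i\pm r\nu_i$.

Given $h\in\mathcal H$, let $G$ be the event that $U_i$ meets no inner wall of $h$. Then $\Pr[G]\ge1-\delta$. On $G$, Lemma A gives
$$h(x^+)-h(x^-)=\tfrac\delta2\big(h(x_i+r\nu_i)-h(x_i-r\nu_i)\big).$$
Hence the left side of (3) is at most $\delta\,\mathbb E_Q|h|$. ∎

Let $W_l$ be the largest number of walls of a function in $\mathcal N_d(l,m)$. Depth $0$ means affine functions, so $W_0=1$. Each $W_l$ is finite, since a network has at most $2^{ml}$ distinct affine pieces. Put $k=\lfloor m/d\rfloor$.

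**Lemma C.** $W_{l+1}\ge k^dW_l$.

*Proof.* Take $g\in\mathcal N_d(l,m)$ with $W_l$ walls. After an invertible affine change of the input, every wall has a witness in $(0,1)^d$ and a normal with no zero coordinate.

For each coordinate $i$, let $\zeta_i$ be a continuous zigzag with $k$ affine pieces, each mapping an interval onto $[0,1]$. It uses $k$ ReLUs. Its slopes $\alpha_{i,1},\dots,\alpha_{i,k}$ alternate in sign, and their magnitudes can be any positive numbers. The function
$$\tilde g(x)=g(\zeta_1(x_1),\dots,\zeta_d(x_d))$$
belongs to $\mathcal N_d(l+1,m)$.

Each of the $k^d$ boxes $j=(j_1,\dots,j_d)$ is mapped affinely and bijectively onto the unit cube. So a wall of $g$ with normal $\nu$ yields, in box $j$, a wall of $\tilde g$ with normal $(\nu_i\alpha_{i,j_i})_i$. Within one box, distinct walls yield distinct walls.

Now take boxes $j\ne j'$ and walls of $g$ with normals $\nu,\nu'$. Choose $i$ with $j_i\ne j_i'$, and another coordinate $e\ne i$. If the two resulting walls coincide, their normals are parallel, so
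$$\nu_i\,\nu'_e\,\alpha_{i,j_i}\,\alpha_{e,j'_e}=\nu'_i\,\nu_e\,\alpha_{i,j'_i}\,\alpha_{e,j_e}.$$
The variable $\alpha_{i,j_i}$ occurs only on the left, so this is a non-trivial polynomial equation in the slopes. There are finitely many such equations. Choosing slopes that satisfy none of them makes all $k^dW_l$ walls distinct. ∎

We now prove the theorem. A pre-activation of layer $l+1$ belongs to $\mathcal N_d(l,m)$. By Lemma C and (6), the number of inner walls of any network in $\mathcal N_d(L,m)$ is at most
$$m\sum_{l<L}W_l\le\frac{m\,W_L}{k^d-1}\le\frac{\delta\,W_L}{d}.$$
Apply Lemma B to some $g\in\mathcal N_d(L,m)$ with $W_L$ walls, and then apply Lemma 1. This gives (b).

For (a), we have $yg(x)>0$ on a finite support, so $\Phi_0(tg)\to0$ as $t\to\infty$. Conversely, a mistake at $x$ contributes at least $\Pr[x]\cdot\min_y\ell_y(0)>0$ to $\Phi_0$. ∎

### II.4 Proof of Theorem 2

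Constants here may depend on $d$ and $L$. Let $k=\lfloor m/d\rfloor$ and $K=k^L$. Take the zigzag of $[0,1]$ with $k$ equal pieces that starts at $0$, and compose it $L$ times. This gives the zigzag $\zeta$ with $K$ equal pieces. Define
$$g(x)=\sum_{i=1}^dK^{-i}\big(\zeta(x_i)-\tfrac12\big).$$
It belongs to $\mathcal N_d(L,m)$ and has parameters in $[-m,m]$.

Consider a cell $\prod_i[j_i/K,(j_i+1)/K]$ with all $j_i$ even. There $g=\sum_iK^{-i}v_i$, where $v_i=Kx_i-j_i-1/2$. The walls of these cells are parallel, and they are distinct by uniqueness of base-$K$ expansions. This gives $N\ge(K/2)^d$ walls.

An arrangement of $M$ hyperplanes has at most $(M+1)^d$ cells. By induction, a pre-activation of layer $l+1$ in a network of width $M$ has at most $(M+1)^{dl}$ affine pieces, and so at most that many walls. The network thus has at most $2(M+1)^{dL-d+1}$ inner walls. For small $c$ this is at most $\delta N/d$, and Lemmas B and 1 give (b).

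For (a), we make the choices in Lemma B quantitative. Let $J=(N+1)^d+1$. On each wall, pick $v_2,\dots,v_d$ from the grid $\{1,\dots,J\}/(4J)$ and solve $g=0$ for $v_1$. Then all $|v_i|\le1/4$, so the point is at distance at least $1/(4K)$ from the boundary of its cell.

There are fewer than $J$ forbidden subspaces, and each contains at most a fraction $1/J$ of the grid. So an admissible grid point exists. The coordinates of all chosen points have a common denominator $m^{O(1)}$. Their non-zero determinants are therefore at least $m^{-O(1)}$ in absolute value, and we can take $r=m^{-O(1)}$. Since $\|\nabla g\|\ge1$ on the cells, all examples have $yg(x)\ge\delta r/2$. ∎

### II.5 Proof of Theorem 3

Constants here may depend on $L$. All values computed by a network in $\mathcal B_L(s)$ are bounded by $s^{3(L+1)}$. We use three standard simulations.

**(R) Rounding.** Round the parameters of $h\in\mathcal B_L(s)$ to multiples of $1/K$. This changes $h$ by at most $s^{O(1)}/K$. Scaling layer $l$ by $K^l$ then writes the rounded network as $K^{-(L+1)}$ times a network with integer parameters.

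**(N) Networks to circuits.** For an integer $z\le V$, we have $\sigma(z)=\sum_{i=1}^V1[z\ge i]$. With (R), this shows that the labels of an $(L,s)$-separable dataset are computed by a circuit of depth $L+1$ and size $s^{O(1)}$.

**(C) Circuits to networks.** For an integer $z$, we have $1[z\ge0]=\sigma(z+1)-\sigma(z)$, and $\sigma$ copies bits unchanged. So the output of a circuit of depth $L$ and size $s$ belongs to $\mathcal B_L(s^{O(1)})$.

**Proof of (b).** By (N), the collapse and (C), the labels are computed exactly by a network in $\mathcal B_L(\operatorname{qp}(s))$. An affine change of its output sends each label $y$ to a minimiser of $\psi_y$. The resulting network minimises $\Phi_\eta$, so it is trained. By (1), its accuracy is $1$.

**Proof of (a).** Call $f:\{0,1\}^n\to\{-1,1\}$ *$(L,s)$-separable* if $fg\ge1$ everywhere for some $g\in\mathcal B_L(s)$.

**Lemma D.** *Suppose that depth $L$ resists noise. If $f$ is $(L,s)$-separable and $t\ge2$, then some network in $\mathcal B_L(\operatorname{qp}(st))$ is within $1/t$ of $f$ everywhere.*

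*Proof.* We may assume that $f$ is not constant. Let $S=S(s)$.

*Step 1: duality.* Consider the following game. The maximiser picks $v$ in the convex hull of $\mathcal B_L(S)$. The minimiser picks distributions $P_\pm$ on $f^{-1}(\pm1)$ and a vector $\xi$ with $\|\xi\|_1\le1$. The payoff is
$$\mathbb E_{P_+}v-\mathbb E_{P_-}v-\delta\sum_x\xi(x)v(x).$$
It is bilinear, and both strategy sets are compact and convex.

Suppose that the value were at most $\delta$. Take the minimiser's optimal strategy and any distribution $Q\ge|\xi|$. Then (3) holds for all of $\mathcal B_L(S)$, with $x^\pm\sim P_\pm$ and $G$ the sure event. Lemma 1 would then contradict Definition 2. So by the minimax theorem, some $v$ in the convex hull satisfies
$$\min_{f=1}v-\max_{f=-1}v\ge\delta\,(1+\|v\|_\infty).$$

*Step 2: a single network.* Sample networks from the mixture that defines $v$. By Hoeffding's inequality and a union bound over the cube, some average of $S^{O(1)}$ of them is within $\delta/8$ of $v$ everywhere. Place them side by side and apply (R). This gives a network $v'$ of depth $L$ and size $S^{O(1)}$, with integer hidden parameters and $\|v'-v\|_\infty\le\delta/4$.

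Let $v_0$ be the midpoint of $\min_{f=1}v'$ and $\max_{f=-1}v'$, and put
$$\bar v=\frac{v'-v_0}{2(1+\|v\|_\infty)}.$$
Then $\delta/8\le f\bar v\le1$ everywhere.

*Step 3: amplification.* For odd $k$, let $q(z)$ be the expected majority of $k$ independent signs of mean $z$. This is a polynomial of degree at most $k$, and its coefficients have absolute sum at most $2^k$. Hoeffding's inequality gives $|q(\bar v)-f|\le2e^{-k\delta^2/128}$. This is at most $1/t$ for some $k=O(\log t)$.

*Step 4: no extra layer.* Let $z_j$ be the pre-activations of the last hidden layer of $\bar v$. They are integers bounded in absolute value by an integer $V=S^{O(1)}$. Expand $q(\bar v)$ into $S^{O(k)}$ monomials $\sigma(z_{j_1})\cdots\sigma(z_{j_r})$ with $r\le k$. The coefficients are bounded by $S^{O(k)}$.

We pack the arguments of each monomial into one integer, a device familiar from [1]:
$$Z=\sum_{i=1}^r(2V+1)^{i-1}z_{j_i}.$$
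This integer determines the monomial, has magnitude $S^{O(k)}$, and is affine in the outputs of layer $L-1$. Any function of $Z$ is a linear combination of the indicators
$$1[Z=i]=\sigma(Z-i+1)-2\sigma(Z-i)+\sigma(Z-i-1).$$
Replacing the last hidden layer by these units shows that $q(\bar v)\in\mathcal B_L(S^{O(k)})$. ∎

Now take a circuit of constant depth and size $s$. We show by induction on depth that each gate, read as a $\pm1$ function, is $(L,\operatorname{qp}(s))$-separable. This is clear for the inputs.

Consider a gate $1[\sum_iw_if_i\ge w_0]$, which has at most $2s$ incoming bits $f_i$. By Lemma D, each $f_i$ is within $1/(8s^2)$ of some $v_i\in\mathcal B_L(\operatorname{qp}(s))$. Then
$$4\Big(\sum_iw_iv_i-w_0+\tfrac12\Big)$$
separates the gate with margin $1$, and it is still a network of depth $L$. A constant number of compositions of quasi-polynomials is quasi-polynomial. Applying (N) to the output gate gives the collapse. ∎

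### II.6 Proof of Theorem 4

Let $n=(d-3)/2$, and let $k$ be the largest even integer smaller than $n$. For $s\in[1,2]$, let $\Sigma_s$ be the uniform distribution on the sphere of radius $s^{-1/2}$. Its points are labelled $+1$ exactly when $s<3/2$.

**Spherical averages are nearly polynomial.** Here $\sigma$ may be any $1$-Lipschitz function. Under $\Sigma_s$, the projection of $x$ on a unit vector has density $\varkappa\sqrt s\,(1-sz^2)_+^n$, where $\varkappa$ depends only on $d$. Hence $F(s)=\mathbb E_{\Sigma_s}h$ satisfies
$$F(s)=h(0)+\sqrt s\,H(s),\qquad H(s)=\varkappa\int\chi(z)\,(1-sz^2)_+^n\,dz,$$
where $\chi(z)=\sum_ja_j\big(\sigma(\|w_j\|z+c_j)-\sigma(c_j)\big)$. Note that $|\chi(z)|\le V(h)|z|$.

For $0\le i\le k$ and $s\ge1$, differentiating under the integral gives
$$\frac{|H^{(i)}(s)|}{i!}\le V(h)\,\varkappa\binom ni\int_{-1}^1|z|^{2i+1}(1-z^2)^{n-i}\,dz=V(h)\,\frac{\varkappa}{n+1}\le V(h).$$
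The equality is a Beta integral. The last step holds because $\varkappa/(n+1)=\mathbb E_{\Sigma_1}|x_1|$.

Since $\sum_{i\ge1}\big|\binom{1/2}{i}\big|=1$, Leibniz's rule gives $|F^{(k)}|/k!\le3V(h)$ on $[1,2]$. By Taylor's theorem at $3/2$, some polynomial $P$ of degree less than $k$ satisfies
$$|F-P|\le R:=3V(h)\,2^{-k}\quad\text{on }[1,2].$$

**Flatness.** Put $\gamma=\delta/(8k^2)$, and draw $x^\pm$ from $\Sigma_{3/2\mp\gamma}$. Let $Q$ be the uniform mixture of the $\Sigma_{s_j}$, where
$$2s_j-3=\cos\frac{(2j-1)\pi}{2k},\qquad j=1,\dots,k.$$
Since $k$ is even, $|s_j-3/2|\ge1/(2k)\ge\gamma$. So all $k+2$ radii are at distance at least $\rho=\gamma/6$ from $r_0=\sqrt{2/3}$.

Expand $P(s)=\sum_{i<k}p_iT_i(2s-3)$ in Chebyshev polynomials. Discrete orthogonality at the nodes gives
$$|p_i|\le\frac2k\sum_j|P(s_j)|\le2(\mathbb E_Q|h|+R).$$
On $[-1/2,1/2]$ we have $|T_i'|\le2i$. Therefore
$$F(\tfrac32-\gamma)-F(\tfrac32+\gamma)\le8\gamma k^2(\mathbb E_Q|h|+R)+2R\le\delta\,\mathbb E_Q|h|+3R.$$

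We have $k\ge(d-7)/2$. So for large $d$, the bound $V(h)\le2^{0.4d}$ implies $3R\le\delta$. Thus (3) holds with $G$ the sure event. Lemma 1 now supplies the dataset and proves the last statement of the theorem.

**The noisy flow.** For either risk, (2) and the Cauchy–Schwarz inequality give
$$\|\theta_t-\theta_0\|^2\le t\,\Phi(\theta_0).\tag{7}$$
Hence $V(h_t)\le\|\theta_t\|^2/2\le\|\theta_0\|^2+t\,\Phi_\eta(\theta_0)$. At initialisation,
$$\mathbb E\|o_0\|^2=1,\qquad\mathbb E\|\theta_0\|^2=Md+1,\qquad\mathbb E\,\Phi(\theta_0)\le\ln2+\mathbb E|h_0(x)|\le2.$$
With probability at least $1-\varepsilon/2$, none of these three quantities exceeds $6/\varepsilon$ times its bound.

On that event, for large $d$, we have $V(h_t)\le2^{0.4d}$ whenever $M,t\le2^{d/3}$. Also $|z^\circ|\le\ln\frac{1-\eta}\eta$, so Lemma 2 shows that $h_t$ is trained for all $t\ge C$. This proves (b).

**The clean flow.** We use a comparator argument in the spirit of [13]. For $B>0$, let $o^*$ have weights $a_j^*=B\sqrt{2\pi}/M$ and bias $-Br_0$. Since $\mathbb E\,\sigma(w\cdot x)=\|x\|/\sqrt{2\pi}$, the network $(o^*,u_0)$ computes
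$$B(\|x\|-r_0)+B\,e(x),\qquad\text{where }\mathbb E\,e(x)^2\le\pi/M\text{ for each }x.$$
By (7), replacing $u_0$ with $u_t$ for $t\le T$ changes its output by at most $\|a^*\|\sqrt{2T\Phi_0(\theta_0)}$.

The log-loss is $1$-Lipschitz and satisfies $\phi(z)\le e^{-z}$. So (5) gives
$$\Phi_0(\theta_T)\le\frac{\|o_0-o^*\|^2}{2T}+e^{-B\rho}+B\,\mathbb E_x|e(x)|+B\sqrt{\frac{4\pi T\,\Phi_0(\theta_0)}{M}}.$$
The right side depends only on the initialisation. Its expectation is at most
$$\frac{1+8B^2}{2T}+e^{-B\rho}+B\sqrt{\frac\pi M}+B\sqrt{\frac{8\pi T}{M}}.$$

Choose $B=C_1d^2$, then $T=C_2d^4$, then $M\ge Cd^8$, with successively large constants. The expectation is then at most $(\varepsilon^2\ln2)/2$. By Markov's inequality, $\Phi_0(\theta_T)\le\varepsilon\ln2$ with probability at least $1-\varepsilon/2$. The risk does not increase afterwards, and each mistake costs at least $\ln2$. This proves (a). ∎

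### II.7 Proof of Lemma 3

Let $z_y$ minimise $\psi_y$. By (1), $yz_y>0$, and any prediction $z$ with $yz\le0$ has excess loss at least $\psi_y(0)-\psi_y(z_y)>0$. So the error of any model is at most a constant times its excess risk over the unconstrained minimum.

For (a), this minimum is attained by
$$z_{-1}+(z_1-z_{-1})\big(\sigma(g/\rho)-\sigma(g/\rho-1)\big).$$
For (b), symmetry allows $z_{-1}=-z_1$. The risk of $z_1\tanh(tg)$ then tends to the unconstrained minimum as $t\to\infty$. ∎
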